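# The Exact Price of Spite for Distance-Based Tolls, and When It Can Be Beaten

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a spot-checking game (SC game), an inspector distributes controls over a toll network and the users answer with cheapest routes. Consider a distance-based toll with fare $f$ and basic costs $b$ per kilometer, where uniform controls produce a penalty $u$ per evaded kilometer and the inspector counts a fraction $\alpha>0$ of the penalties. Borndörfer, Buwaya, Sagnol and Swarat proved that a Nash strategy loses at most a factor $\max(1,\frac{f}{\alpha u})$ against a Stackelberg strategy. We determine the worst-case value of this *price of spite*. It is $1$ for $u\ge f$. For $u<f$ it is $\frac{f}{\alpha u}$ in general, and $\frac{f}{\alpha u}\cdot\frac{b+u}{b+f}$ if all costs other than tolls and penalties equal $b$ per kilometer. We then improve the guarantee exponentially for two-layer motorway networks with a given number of inspection teams, in which users switch freely between paying and evading. For $u<f$, a blend of a Nash strategy with uniform controls, found in polynomial time, loses at most a factor $\frac{1+\varepsilon}{\alpha}(1+\ln\frac fu)$. For $\alpha=1$ we obtain the exact approximation threshold of this model, assuming P $\ne$ NP. For general distance-based tolls with $u<f$, we prove that every constant ratio below $\frac{f}{\alpha u}$ is NP-hard to achieve.

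**Keywords** Game Theory; Stackelberg Equilibrium; Price of Spite; Approximation Algorithms; Hardness of Approximation; Inspection

## 1 Introduction

A motorway toll that is collected without barriers has to be enforced by random controls. Drivers learn where controls are frequent, and they adapt both their routes and their decision to pay. Motivated by the German truck toll, Borndörfer, Buwaya, Sagnol and Swarat [2] modelled this situation by *spot-checking* (SC) games. The inspector would like to commit to a Stackelberg strategy, which is NP-hard to compute, whereas a Nash strategy can be read off a linear program. The factor lost by using the latter is the *price of spite* (PoS). For a distance-based toll, Theorem 6.7 of [2] states that

$$PoS\le\max\Big(1,\frac{f}{\alpha u}\Big).\tag{1}$$

Here $f$ is the fare per kilometer, $u$ is the penalty per evaded kilometer under uniform controls, and $\alpha$ is the weight of penalties in the inspector's payoff. The authors ask whether (1) is tight. They also suggest that a fully polynomial-time approximation scheme might exist for $\alpha=1$, and even for all pairwise zero-sum polymatrix games.

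We are not aware of a later improvement of (1). The closest work is that of Correa, Harks, Kreuzen and Matuschke [6], in whose model an evader is fined at most once. They prove strong NP-hardness and give constant-factor approximations when the operator may also choose the fares. They show as well that their linear program gives no constant guarantee for fixed fares, which is the case studied here. SC games are also related to Stackelberg network pricing. That problem is APX-hard [10], has logarithmic approximations for one follower [3, 14], and is much harder for weighted followers [3]. For polymatrix games that need not be pairwise zero-sum, strong inapproximability results are given in [7, 11]. None of these results is expressed in the enforcement ratio $f/u$, which is a small constant in the applications of [2].

In this article we determine how much the Nash strategy loses, and how much of this loss an efficient algorithm can avoid. Theorem 4.1 gives the exact worst-case price of spite under the assumptions of (1), for all $\alpha>0$. The bound (1) is tight for $u<f$, and can be replaced by $1$ for $u\geq f$. For $u<f$ and networks without surcharges, the exact value is smaller by the factor $\frac{b+u}{b+f}$, where $b$ denotes the basic costs per kilometer.

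Our main algorithmic result is presented in Section 5. It concerns convex combinations of a Nash strategy and the uniform strategy. In the two-layer motorway model of [2], with free switching and a given number of teams, they replace the factor $f/u>1$ by an explicit factor that is at most $1+\ln (f/u)$, up to $1+\varepsilon$. A finite switching cost only enters the argument of the logarithm. The geometric search that we use, and the way in which a logarithm arises from it, are modelled on the single-price algorithm of [3, 9]. The new ingredient is to move along the segment from the uniform to the Nash strategy, which respects the constraints on the inspector and keeps the revenue of uniform controls as a floor.

Finally, Section 6 gives matching lower bounds: for general distance-based tolls with any $\alpha$, and for two-layer networks with free or forbidden switching and $\alpha=1$. As a corollary, the Stackelberg value of a pairwise zero-sum polymatrix game with $n$ players is NP-hard to approximate within $n^{1-\varepsilon}$.

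## 2 Preliminaries and Notation

We use the model of [2]. An SC game is played on a directed graph $G=(V,E)$, possibly with parallel arcs. Commodity $k$ consists of $x_k>0$ users, each of whom selects a *route*, i.e., a path from $s_k$ to $d_k$. Every arc has a user cost $w_e$, a toll $\beta_e$ that is included in $w_e$, and a penalty $\sigma_e$. The inspector selects a vector $\mathbf q$ of control probabilities in a polytope $\mathcal Q\subseteq[0,1]^E$. The standard example, which describes $\gamma$ teams, is the *budget set*

$$\mathcal Q_\gamma=\Big\{\mathbf q\in[0,1]^E:\ \sum_e q_e=\gamma\Big\}.$$

We call $\sigma_eq_e$ the *fine* on $e$. If the routes of the users add up to the flow $\mathbf p$, then their total loss and the payoff of the inspector are

$$\Lambda(\mathbf p,\mathbf q)=\sum_e p_e(w_e+\sigma_eq_e),\qquad I_\alpha(\mathbf p,\mathbf q)=\sum_e p_e(\beta_e+\alpha\sigma_eq_e),$$

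where $\alpha\in[0,1]$. The set $BR(\mathbf q)$ of best responses consists of the flows in which everybody takes a cheapest route for the weights $w_e+\sigma_eq_e$. The efficiency of $\mathbf q$ and the Stackelberg value are

$$H_\alpha(\mathbf q)=\max_{\mathbf p\in BR(\mathbf q)}I_\alpha(\mathbf p,\mathbf q),\qquad \mathrm{OPT}_\alpha=\max_{\mathbf q\in\mathcal Q}H_\alpha(\mathbf q).$$

In the games considered below, $H_\alpha(\mathbf q)$ is obtained by a lexicographic shortest path computation.

For $\alpha>0$, the functions $I_\alpha(\mathbf p,\cdot)$ and $\Lambda(\mathbf p,\cdot)$ have the same maximizers. The Nash equilibria are therefore the saddle points of $\Lambda$, and the *Nash strategies* of the inspector are the maximizers of $\min_{\mathbf p}\Lambda(\mathbf p,\mathbf q)$. One of them can be found by linear programming [2, Section 5.1]. The price of spite is

$$PoS=\frac{\mathrm{OPT}_\alpha}{\min\{H_\alpha(\mathbf q):\ \mathbf q\text{ is a Nash strategy}\}}.$$

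## 3 Games with a Distance-Based Toll

### 3.1 Assumptions

Every arc has a length $l_e\ge0$, and $\ell_k$ denotes the length of a shortest route of commodity $k$. The hypotheses of (1) are the following, for constants $b,f,u>0$.

- **(A1)** Each arc is a *pay arc* ($w_e=(b+f)l_e$, $\beta_e=fl_e$, $\sigma_e=0$), an *evasion arc* ($w_e\ge bl_e$, $\beta_e=0$, $\sigma_e>0$), or a *dummy arc* ($w_e\ge0$, $\beta_e=\sigma_e=l_e=0$).
- **(A2)** Each commodity $k$ has a route without evasion arcs whose $\mathbf w$-cost is $(b+f)\ell_k$.
- **(A3)** The set $\mathcal Q$ contains the *uniform strategy* $\mathbf q^U$, defined by $\sigma_eq^U_e=ul_e$ on evasion arcs and $q_e^U=0$ elsewhere.

We call the game *surcharge-free* if $w_e-\beta_e=bl_e$ for all arcs.

We exclude the trivial case in which all $\ell_k$ vanish, and scale the demands so that $\sum_kx_k\ell_k=1$. Define

$$L(\mathbf p)=\sum_ep_el_e,\qquad D(\mathbf p)=\sum_ep_e(w_e-\beta_e)-b,\qquad \Psi(\mathbf q)=\min_{\mathbf p}\Lambda(\mathbf p,\mathbf q)-b,$$

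and let $\Psi^*=\max_{\mathbf q\in\mathcal Q}\Psi(\mathbf q)$. By (A1),

$$D(\mathbf p)\ge b\,(L(\mathbf p)-1)\ge0,\tag{2}$$

and the first inequality is an equality in a surcharge-free game. The definitions give

$$\Lambda(\mathbf p,\mathbf q)-b=I_1(\mathbf p,\mathbf q)+D(\mathbf p).\tag{3}$$

Together with (A2), and since $\alpha I_1\le I_\alpha\le I_1$, this yields

$$\mathrm{OPT}_\alpha\le\Psi^*\le f,\qquad H_\alpha(\mathbf q)\ge\alpha H_1(\mathbf q).\tag{4}$$

Lastly, under $\mathbf q^U$ each kilometer brings in either $f$ or $u$. So for $u\le f$, every flow satisfies

$$I_1(\mathbf p,\mathbf q^U)\ge uL(\mathbf p).\tag{5}$$

### 3.2 Two-layer networks

The motorway model of [2, Section 4.2] starts from a network of *roads* of positive length. We also allow *ramps*, which have length zero and can be neither charged nor controlled.

The graph $G$ has two copies of this network. In one copy the roads are pay arcs, and in the other they are evasion arcs with $w_e=bl_e$. Ramps are dummy arcs of cost zero in both. A user may start and finish in either layer at no cost, and the two copies of each vertex are joined in both directions by dummy arcs of cost $\theta$. We write $\theta=\infty$ if these arcs are absent. In that case a trip is paid in full or not at all, as in a transit network.

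Assumptions (A1) and (A2) hold by construction. We speak of a *two-layer game* if (A3) holds as well. Such a game is surcharge-free for $\theta\in\{0,\infty\}$.

## 4 The Exact Price of Spite

**Theorem 4.1.** *Consider an SC game satisfying (A1)–(A3), with $\alpha>0$.*

1. *If $u\ge f$, then $PoS=1$.*
2. *If $u<f$, then $PoS\le\frac f{\alpha u}$. If moreover the game is surcharge-free, then*
$$PoS\le\frac{f}{\alpha u}\cdot\frac{b+u}{b+f}.$$
3. *For all $b>0$, $0<u<f$ and $\alpha\in(0,1]$, each bound in Part 2 is the supremum of the price of spite over its class. This holds already for three commodities and $\mathcal Q=\mathcal Q_1$. The second bound is approached by two-layer games, both for $\theta=0$ and for $\theta=\infty$.*

*Proof.* Let $(\mathbf p^*,\mathbf q^*)$ be a Nash equilibrium, and suppose first that $u\ge f$. Under $\mathbf q^U$, every route costs at least $b+f$ per kilometer, so $\Psi(\mathbf q^*)=\Psi^*=f$. Under $\mathbf q^*$, the cheapest route of commodity $k$ costs at most $(b+f)\ell_k$ by (A2). The weighted sum of these costs is $b+f$, so equality holds for every $k$. Hence the routes of (A2) are best responses, and $H_\alpha(\mathbf q^*)\ge f\ge\mathrm{OPT}_\alpha$.

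Now let $u<f$ and $R=I_1(\mathbf p^*,\mathbf q^*)$. Since $\mathbf q^*$ is a best response to $\mathbf p^*$, Inequality (5) gives $R\ge uL(\mathbf p^*)\ge u$. By (4),

$$\frac{\mathrm{OPT}_\alpha}{H_\alpha(\mathbf q^*)}\le\frac{\Psi^*}{\alpha R}\le\frac f{\alpha u},$$

which is the bound of [2]. In a surcharge-free game, (2) and (3) also give $\Psi^*+b=R+bL(\mathbf p^*)\le(1+b/u)R$. Therefore

$$\frac{\Psi^*}{R}\le\frac{b+u}{u}\cdot\frac{\Psi^*}{b+\Psi^*}\le\frac{b+u}u\cdot\frac f{b+f}.$$

The instances for Part 3 are given in Appendix C. $\square$

## 5 Blending Nash and Uniform Controls

A Nash strategy can be poor because it makes the users spend on detours what they could have paid to the inspector. Softer controls avoid some of these detours. We shall therefore consider the *blends*

$$\mathbf q^t=(1-t)\,\mathbf q^U+t\,\mathbf q^*\in\mathcal Q,\qquad t\in[0,1],$$

where $\mathbf q^*$ is a Nash strategy. We need the counterpart of (A2) for evaders, which holds in every two-layer game.

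- **(A4)** Each commodity $k$ has a route without pay arcs whose $\mathbf w$-cost is $b\ell_k$.

For $\kappa\ge0$ and $\rho>1$, define

$$\Gamma_\kappa(\rho)=1+\max_{0<z\le\rho-1}\ \frac z{1+z}\int_{z/(\rho-1)}^1\tau^{\kappa-1}\,d\tau.\tag{6}$$

This quantity decreases in $\kappa$. For $\kappa=0$ the maximizer satisfies $\ln\frac{\rho-1}z=1+z$, and the maximum equals $z$. In terms of the Lambert function $W$, which satisfies $W(x)\le\ln(1+x)$ for $x\ge 0$, we obtain

$$\Gamma_\kappa(\rho)\le\Gamma_0(\rho)=1+W\Big(\frac{\rho-1}{\mathrm e}\Big)\le1+\ln\rho.$$

**Theorem 5.1.** *Consider an SC game satisfying (A1)–(A4), with $u<f$ and $\alpha>0$. Let $\rho>1$, and let $\mathbf q^*$ be a Nash strategy with $q^*_e\le\rho\,q^U_e$ on all evasion arcs. Set $\kappa=u/b$ if the game is surcharge-free, and $\kappa=0$ otherwise. Given $\varepsilon>0$, let $J\ge 0$ be the least integer with $(1+\varepsilon)^{-J}(\rho-1)\le\varepsilon$, and let*

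$$T=\{0\}\cup\{(1+\varepsilon)^{-j}:0\le j\le J\}.$$

*Then*

$$\mathrm{OPT}_\alpha\le\frac{(1+\varepsilon)\,\Gamma_\kappa(\rho)}\alpha\ \max_{t\in T}H_\alpha(\mathbf q^t).$$

*Proof.* For each $t\in T$ choose an arbitrary $\mathbf p^t\in BR(\mathbf q^t)$, and set

$$R=\max_{t\in T}I_1(\mathbf p^t,\mathbf q^t),\qquad y=(1+\varepsilon)R-u,\qquad A=(\rho-1)u.$$

Since $0\in T$, Inequality (5) gives $R\ge u$. Hence $y\ge\varepsilon u$ and $y\ge(1+\varepsilon)(R-u)$. By (4), it suffices to prove

$$\Psi^*\le\Gamma_\kappa(\rho)\,(u+y).\tag{7}$$

The function $\varphi(t)=\Psi(\mathbf q^t)-u$ is concave and piecewise linear, and $\varphi(1)=\Psi^*-u$. The route of (A4) has length $\ell_k$, and under $\mathbf q^t$ its fines are at most $(u+At)\ell_k$. Thus

$$\varphi(t)\le At\qquad(0\le t\le 1).\tag{8}$$

If $y\ge A$, this proves (7). So we assume that $\tau_0:=y/A<1$. Note that $\tau_0\ge\varepsilon/(\rho-1)\ge(1+\varepsilon)^{-J}$.

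We next derive a differential inequality for $\varphi$. Fix $t\in T\setminus\{0\}$, and write $\mathbf p=\mathbf p^t$ and $r=I_1(\mathbf p,\mathbf q^t)-u$. The affine function

$$g(\tau)=\Lambda(\mathbf p,\mathbf q^\tau)-b-u$$

satisfies $g\ge\varphi$ and $g(t)=\varphi(t)$. Its slope is $m=I_1(\mathbf p,\mathbf q^*)-I_1(\mathbf p,\mathbf q^U)$. By (2), (3) and (5), we have $g(0)\ge0$ and $g(t)=r+D(\mathbf p)$. For both choices of $\kappa$ we have $u(L(\mathbf p)-1)\ge\kappa D(\mathbf p)$. Consequently

$$r=I_1(\mathbf p,\mathbf q^U)-u+tm\ \ge\ \kappa D(\mathbf p)+tm=\kappa\,(g(t)-r)+tm,$$

that is, $\kappa g(t)+tm\le(1+\kappa)r$.

Let $\tau<1$ be a point of differentiability of $\varphi$ with $t<\tau\le(1+\varepsilon)t$. Concavity gives $\varphi'(\tau)\le m$, and $g(0)\ge0$ gives $\varphi(\tau)\le g(\tau)\le\frac\tau tg(t)$. Hence

$$\kappa\varphi(\tau)+\tau\varphi'(\tau)\le\frac\tau t\big(\kappa g(t)+tm\big)\le(1+\varepsilon)(1+\kappa)(R-u)\le(1+\kappa)y.$$

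As $t$ runs through $T\setminus\{0\}$, this covers all but finitely many $\tau\in[\tau_0,1]$. The inequality can be rewritten as

$$\frac d{d\tau}\Big(\tau^\kappa\big(\varphi(\tau)-y\big)\Big)\le y\,\tau^{\kappa-1}.$$

We integrate from $\tau_0$ to $1$. Since $\varphi(\tau_0)\le y$ by (8), we find

$$\Psi^*\le u+y+y\int_{y/A}^1\tau^{\kappa-1}\,d\tau.$$

Taking $z=y/u$ in (6) gives (7). $\square$

In a two-layer game, $\rho$ can be bounded in advance, because very large fines on a road are useless.

**Corollary 5.2.** *Consider a two-layer game with $\theta<\infty$, $u<f$ and $\alpha>0$, in which $\mathcal Q$ is a budget set or is closed under decreasing coordinates. Let $l_{\min}$ be the length of a shortest road. For every $\varepsilon>0$, one can compute a strategy $\mathbf q$ with*

$$\frac{\mathrm{OPT}_\alpha}{H_\alpha(\mathbf q)}\le\frac{1+\varepsilon}\alpha\,\Gamma_0\Big(\frac{f+2\theta/l_{\min}}u\Big)$$

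*in time polynomial in the input size and $1/\varepsilon$. For $\theta=0$, the guarantee is*

$$\frac{1+\varepsilon}\alpha\,\Gamma_{u/b}\Big(\frac fu\Big)\le\frac{1+\varepsilon}\alpha\Big(1+\ln\frac fu\Big).$$

*Proof.* Compute a Nash strategy, and lower every fine that exceeds $fl_e+2\theta$ to this value. For a budget set, spread all the probability that is not on evasion arcs evenly over the pay arcs. This is feasible, because by (A3) the number $\gamma$ is at most the number of roads.

An arc whose fine was lowered now costs exactly as much as changing layers, paying for the road and changing back. So the costs of the cheapest routes are unchanged, and we still have a Nash strategy. It satisfies the hypothesis of Theorem 5.1 with $\rho=(f+2\theta/l_{\min})/u$. It remains to evaluate $H_\alpha$ at $|T|$ points. $\square$

**Remark 5.3.** The best responses $\mathbf p^t$ in the proof were arbitrary. Choosing the least favorable ones shows that one of the blends achieves the guarantee even if the users break ties against the inspector.

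**Remark 5.4.** Table 1 evaluates our bounds for $\theta=0$ and $\alpha=1$. It uses the rates $b=0.5$ and $f=0.17$ of the German application, and three ratios $f/u$ reported in [2].

| Bound (1) | Exact price of spite | Blending, $\Gamma_{u/b}(f/u)$ |
|---|---|---|
| 1.44 | 1.328 | 1.124 |
| 2.06 | 1.791 | 1.263 |
| 3.05 | 2.530 | 1.435 |

Table 1: Worst-case loss factors for two-layer games with free switching.

## 6 The Limits of Efficient Computation

Theorem 6.1 of [2] shows that exact Stackelberg strategies are NP-hard to compute. We strengthen it to sharp approximation thresholds. Part 1 of the next theorem is proved in Appendix A, and Parts 2 and 3 in Appendix B.

**Theorem 6.1.** *Fix rational numbers $b>0$ and $0<u<f$. It is NP-hard to approximate $\mathrm{OPT}_\alpha$ within any constant factor smaller than*

1. *$\frac f{\alpha u}$, for games satisfying (A1)–(A3) with $\mathcal Q=\mathcal Q_1$ and any fixed rational $\alpha\in[0,1]$ (for $\alpha=0$, read $\infty$);*
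2. *$\frac fu\cdot\frac{b+u}{b+f}$, for two-layer games with $\theta=\infty$, a budget set and $\alpha=1$;*
3. *$\Gamma_{u/b}(f/u)$, for two-layer games with $\theta=0$, a budget set and $\alpha=1$.*

The first two thresholds are attained by every Nash strategy when $\alpha>0$ (Theorem 4.1). The third is attained up to $1+\varepsilon$ by blending (Corollary 5.2). In particular, unless P = NP, a logarithmic guarantee in $f/u$ cannot be obtained from (A1)–(A3) alone, nor for two-layer games without a restriction on switching.

**Corollary 6.2.** *For every $\varepsilon>0$, it is NP-hard to approximate the leader's strong Stackelberg value in a pairwise zero-sum polymatrix game with $n$ players within a factor $n^{1-\varepsilon}$, even if all payoffs of the leader are nonnegative.*

The proof is in Appendix A. By contrast, Nash equilibria of these games can be computed in polynomial time [4].

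## 7 Conclusion and Perspectives

We have determined the worst-case price of spite under (A1)–(A3), and also for surcharge-free games. In the general class, no efficient algorithm has a better constant guarantee than the Nash strategy unless P = NP. In two-layer networks with free switching and a budget set, one linear program and a one-dimensional search reduce the loss from linear to logarithmic in $f/u$, and the resulting factor is optimal for $\alpha=1$.

We do not know the exact approximation thresholds of two-layer games when $0<\theta<\infty$, or when $\alpha<1$. In the latter case, it would be interesting to know whether the factor $1/\alpha$ in Corollary 5.2 is necessary.

## A Hardness for general distance-based tolls

We reduce from the following problem.

**(Label Cover)** *Given are a bipartite graph, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(v,v')$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $v$ to the label of $v'$.*

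For every $\zeta>0$ there is a fixed alphabet for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than a fraction $\zeta$ of them [1, 13]. The alphabet may be enlarged by duplicating labels. An *item* is a pair $(e,a)$ with $e=(v,v')$ and $a\in\Sigma$. We say that it *gives* the label $a$ to $v$ and the label $\pi_e(a)$ to $v'$.

The next lemma is stated for an arbitrary graph on a set $\Upsilon$ of $N$ items, partitioned into groups $\Upsilon_1,\dots,\Upsilon_n$. Let $\iota$ be the largest size of a stable set with at most one item per group.

**Lemma A.1.** *Given this graph and rational numbers $b>0$, $0<u<f$ and $0<\delta\le\min(u,\frac{f-u}3)$, one can construct in polynomial time a game satisfying (A1)–(A3), with $\mathcal Q=\mathcal Q_1$, such that for all $\alpha\in[0,1]$,*

$$(f-\delta)\frac\iota n\le\mathrm{OPT}_\alpha\le f\frac\iota n+\alpha(u+2\delta).$$

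*Proof.* Set

$$\eta=\frac{\delta}{n(b+3f/2)},\qquad\tau=\frac{f\eta}2,\qquad g=b\eta+3\tau=\frac\delta n,\qquad C=b+f(1-\eta).$$

Choose $S$ so large that $U:=u/(1-Nu\eta/S)$ lies in $(u,u+\delta]$ and $S\tau/(NU)\ge\delta$. For each group $k$ there is a commodity $(s_k,d_k)$ with demand $1/n$. The arcs are:

- a *main* evasion arc $(h,h')$ of length $1$, with $w=b$ and $\sigma=U$;
- for each item $i$, an evasion arc $(i^-,i^+)$ of length $\eta$, with $w=b\eta$ and $\sigma=S$;
- pay arcs $(s_k,d_k)$ of length $1$, and $(i^+,d_k)$ of length $1-\eta$ for $i\in\Upsilon_k$;
- dummy arcs $(s_k,i^-)$ of cost $0$ and $(i^+,h)$ of cost $(n-k)g$, for $i\in\Upsilon_k$;
- dummy arcs $(i^+,j^-)$ of cost $0$, whenever $j$ is adjacent to $i$ and lies in a later group;
- dummy arcs $(s_k,h)$ of cost $c_k:=(n-k)g+b\eta$, and $(h',d_k)$ of cost $C-b-(U-\tau)-c_k$.

The last cost is at least $(f-\delta)-(u+\delta)-\delta\ge0$. Assumptions (A1) and (A2) hold with $\ell_k=1$, and (A3) holds because $u/U+Nu\eta/S=1$.

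Given $\mathbf q$, let $z_i$ be the fine on the arc of item $i$. Write the fine on the main arc as $U-\tau+\xi$, so that $\xi\le\tau$. Commodity $k$ has four kinds of routes.

(a) The arc $(s_k,d_k)$, of cost $C+2\tau$.

(b) The route $s_k,h,h',d_k$, of cost $C+\xi$.

(c) An item $i\in\Upsilon_k$ followed by its pay arc, of cost $C+z_i$.

(d) A chain of items $i_1,\dots,i_r$ from group $k$ to a group $k'\ge k$, followed by the main arc. Its cost is
$$C+\xi+z_{i_1}+\dots+z_{i_r}+(r-1)b\eta-(k'-k)g.$$

For the lower bound, let $X$ be a stable set that attains $\iota$. Put probability $1-\tau/U$ on the main arc, $\tau/(NU)$ on each item outside $X$, and the rest on a dummy arc. Then $\xi=0$, $z_i=0$ on $X$, and $z_i\ge\delta$ outside $X$. A chain with $r=1$ has $k'=k$, and a chain with $r\ge2$ contains an item outside $X$. So no route costs less than $C$. For each group that meets $X$, a route (c) is therefore a best response, and it pays a toll of $f(1-\eta)\ge f-\delta$.

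For the upper bound, let $\mathbf q$ be arbitrary, and call an item *selected* if its route (c) is a best response. If $i$ is selected, comparison with (b) gives $z_i\le\tau$. If moreover $j$ is adjacent to $i$ and lies in a later group, comparison with the chain $i,j$ gives $z_j\ge g-b\eta-\xi\ge2\tau$, so $j$ is not selected. Hence at most $\iota$ groups contain a selected item. By (A1) and (A2), each of them yields at most $f$ per user.

Route (a) is never a best response, so the remaining commodities use (b) or (d). Comparison with (b) shows that the item fines on a cheapest chain sum to at most $\delta$. These commodities thus yield at most $\alpha(U+\delta)\le\alpha(u+2\delta)$ per user. $\square$

*Proof of Theorem 6.1, Part 1.* We use the conflict graph of [8]. Group the items of a Label Cover instance by their edge, and join two items if they give different labels to some vertex. Then $\iota/n$ is the largest fraction of edges that a labeling can satisfy. By Lemma A.1, it is NP-hard to distinguish $\mathrm{OPT}_\alpha\ge f-\delta$ from $\mathrm{OPT}_\alpha\le f\zeta+\alpha(u+2\delta)$. Let $\delta$ and $\zeta$ be sufficiently small. $\square$

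*Proof of Corollary 6.2.* Apply the construction to a graph with $n\ge4$ vertices, with singleton groups, $b=f=\alpha=1$ and $u=\delta=1/n$. Allow only the routes that contain at most two items. There are polynomially many of them, and the proof of Lemma A.1 remains valid.

The pure strategies of the leader are the arcs. Follower $k$ selects a route. She pays $1/n$ times her tolls and penalties to the leader, and $1/n$ times her remaining costs to an additional player who has a single strategy, as in [2, Section 6.1]. This is a pairwise zero-sum polymatrix game with $n+2$ players. Its Stackelberg value lies between $\iota/(2n)$ and $(\iota+3)/n\le4\iota/n$. Here $\iota$ is the stability number of the graph, which is NP-hard to approximate within $n^{1-\varepsilon'}$ for every $\varepsilon'>0$ [15]. $\square$

## B Hardness for two-layer games

We first prove a gap version of a covering problem. It is a variant of the known reductions from Label Cover to red-blue covering problems; cf. [5, 12]. For $\mathbf z\in\mathbb R^\Upsilon$ and $B\subseteq\Upsilon$, write $z(B)=\min_{i\in B}z_i$, with $z(\emptyset)=\infty$.

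**Lemma B.1.** *Fix $\delta\in(0,1)$. Given are a finite set $\Upsilon$, a list of nonempty blue subsets and a list of red subsets. Let $B$ and $R$ be independent uniform entries of the two lists. It is NP-hard to distinguish the following cases.*

- *Yes: some $X\subseteq\Upsilon$ meets every blue set and satisfies $\Pr[X\cap R\ne\emptyset]\le\delta$.*
- *No: $\Pr[z(R)>z(B)]\le2\delta$ for every $\mathbf z\in\mathbb R^\Upsilon$.*

*Proof.* Let $K=2/\delta^2$. Take a Label Cover instance with $\zeta<\delta^3/(8K^2)$ and $|\Sigma|\ge1/\delta$, and let $\Upsilon$ be its set of items. For each edge, the items of this edge form a blue set.

An *elementary set* is obtained by drawing an edge, one of its endpoints $v$, and a label $a$, all uniformly. It consists of the items that give $a$ to $v$. A red set is the union of $m=\lfloor\delta|\Sigma|\rfloor\ge\delta|\Sigma|/2$ independent elementary sets. Since $m$ is a constant, the list of all outcomes has polynomial size.

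For $X\subseteq\Upsilon$, let $\Sigma_v$ be the set of labels given to $v$ by items of $X$. Let $\lambda$ be the mean of $|\Sigma_v|$ over a random endpoint of a random edge. Then $X$ meets an elementary set with probability $\lambda/|\Sigma|$. If a labeling satisfies all edges, the items that agree with it meet every blue set and have $\lambda=1$. They meet $R$ with probability at most $m/|\Sigma|\le\delta$.

Now suppose that no labeling satisfies more than a fraction $\zeta$ of the edges, and let $X$ meet $B$ with probability at least $\delta$. We claim that $\lambda>K$. Otherwise, by Markov's inequality, a fraction at least $\delta/2$ of the edges $(v,v')$ have an item in $X$ and satisfy $|\Sigma_v|+|\Sigma_{v'}|\le4K/\delta$. Labels drawn uniformly from the nonempty sets $\Sigma_v$ would then satisfy an expected fraction of at least $\frac\delta2(\frac\delta{2K})^2>\zeta$ of the edges, a contradiction. Hence

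$$\Pr[X\cap R=\emptyset]\le \mathrm e^{-mK/|\Sigma|}\le \mathrm e^{-1/\delta}\le\delta.$$

Given $\mathbf z$, let $c$ be the least number with $\Pr[z(B)\le c]\ge\delta$, and apply this bound to $X=\{i:z_i\le c\}$. We obtain

$$\Pr[z(R)>z(B)]\le\Pr[z(B)<c]+\Pr[z(R)>c]\le2\delta.\qquad\square$$

**The network.** As in the reduction from unit-demand pricing in [3], every user will choose between several parallel roads and an outside option. Fix a constant number $J$ of *classes*. Class $j$ has a trip length $\ell_j\ge1$, a weight $x_j>0$ and a rate $v_j\in(u,f)$. These numbers are rational and satisfy $\sum_jx_j\ell_j=1$. We assume that $\theta=\infty$, or that $\theta=0$ and all $\ell_j=1$. Set

$$L_j=\ell_j\,\frac{b+v_j}{b+u},\qquad\Phi=f\max_j\ell_j.$$

Take $J$ disjoint copies of an instance of Lemma B.1, with $N$ items in total. The roads are:

- for each item, a road of length $1$ from a new vertex to a hub $h$, with $\sigma=N\Phi$;
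- for each class $j$, an *exit road* $(h,d_j)$ of length $\ell_j-1$ with $\sigma=u(\ell_j-1)$, which is replaced by a ramp if $\ell_j=1$;
- for each class $j$, a *side road* of length $L_j$ from a new vertex to $d_j$, with $\sigma=uL_j$;
- an isolated road of length $1$, with $\sigma=u/(1-u/\Phi)$.

Let $\mathcal Q=\mathcal Q_\gamma$, where $\gamma-1$ is the number of exit and side roads. The uniform strategy puts probability $1$ on each of these, $u/(N\Phi)$ on each item, and $1-u/\Phi$ on the isolated road. So (A3) holds. On exit and side roads, the fine never exceeds $u$ per kilometer. Full control of these roads can be combined with arbitrary item fines in $[0,\Phi]$, the remaining probability going to the isolated road.

A *scenario* $\omega=(B_1,R_1,\dots,B_J,R_J)$ consists of independent blue and red sets from each copy. For each $j$ and $\omega$ there is a commodity with demand $x_j\Pr[\omega]$, destination $d_j$ and its own origin. Ramps lead from this origin to side road $j$, and to the roads of the items in

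$$R_1\cup\dots\cup R_{j-1}\cup B_j.\tag{9}$$

The construction has polynomial size. The shortest routes of class $j$ have length $\ell_j$. A route that uses a pay arc is paid in full, because $\theta=\infty$ or the route contains a single road. It therefore costs at least $(b+f)\ell_j$. Evading on the side road costs at most $(b+u)L_j=(b+v_j)\ell_j$, which is less.

**Lemma B.2.** *For $1\le i\le J+1$, define*

$$Y_i=\sum_{j<i}x_j\,uL_j+\sum_{j\ge i}x_j\big(v_i\ell_i+u(\ell_j-1)\big).$$

*In the Yes case, $\mathrm{OPT}_1\ge(1-J\delta)\sum_jx_jv_j\ell_j$. In the No case, $\mathrm{OPT}_1\le\max_iY_i+2J\delta f$.*

*Proof.* In the Yes case, control the exit and side roads fully. In copy $j$, put the fine $v_j\ell_j-u(\ell_j-1)$ on the items of $X$ and the fine $\Phi$ on the other items. With probability at least $1-J\delta$, no red set of $\omega$ meets its copy of $X$. For such a scenario, evading through an item of $X\cap B_j$ costs $(b+v_j)\ell_j$ and is a best response of class $j$. It yields $v_j\ell_j$ per user.

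In the No case, consider any strategy, and let $\mathbf z$ be its vector of item fines. With probability at least $1-2J\delta$, we have $z(R_j)\le z(B_j)$ for all $j$. The other scenarios contribute at most $2J\delta f$ to the payoff.

Fix a scenario in which these inequalities hold, and let $P_j$ be the smallest fine in the set (9). Then $P_1\ge P_2\ge\dots\ge P_J$. Let $i$ be the first index with $P_i\le v_i\ell_i$, or $i=J+1$ if there is none.

For $j<i$, every route through an item costs more than $(b+v_j)\ell_j$. So the users of class $j$ evade on the side road and yield at most $uL_j$. For $j\ge i$, a cheapest route costs at most $b\ell_j+P_j+u(\ell_j-1)$, of which at least $b\ell_j$ is not paid to the inspector. Since $P_j\le P_i\le v_i\ell_i$, these users yield at most $v_i\ell_i+u(\ell_j-1)$. Summing with the weights $x_j$ gives $Y_i$, and averaging over the scenarios proves the claim. $\square$

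Since $\delta$ can be chosen after the classes, it is NP-hard to approximate $\mathrm{OPT}_1$ within any constant factor smaller than

$$\frac{\sum_jx_jv_j\ell_j}{\max_iY_i}.\tag{10}$$

*Proof of Theorem 6.1, Part 2.* Take $\theta=\infty$ and $J\ge2$, with $\ell_j=2^j$, $x_j=1/(J\ell_j)$ and $v_j=f-(f-u)/J$. The numerator of (10) tends to $f$ as $J\to\infty$. Since $\ell_j-1\le L_j$, we have

$$Y_i\le\sum_jx_juL_j+\frac fJ\sum_{j\ge i}2^{i-j}\le u\,\frac{b+f}{b+u}+\frac{2f}J.$$

The claim follows by taking $J$ large. $\square$

*Proof of Theorem 6.1, Part 3.* Take $\theta=0$ and all $\ell_j=1$. Let $\kappa=u/b$ and $A=f-u$, and observe that

$$uL_j=u+\frac\kappa{1+\kappa}(v_j-u).$$

Let $y=uz\in(0,A)$, where $z$ attains the maximum in (6) for $\rho=f/u$. We adapt the equal-revenue distribution of pricing theory. Let $Z$ take values in $[y,A]$, with $\Pr[Z\ge a]=(y/a)^{1+\kappa}$ for $a\in[y,A]$. Direct integration gives

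$$\frac\kappa{1+\kappa}\,\mathbb E\big[Z\,\mathbf 1_{Z<a}\big]=y-y^{1+\kappa}a^{-\kappa}=y-a\Pr[Z\ge a]\qquad(y\le a\le A),\tag{11}$$

and

$$u+\mathbb E[Z]=u+y+y\int_{y/A}^1\tau^{\kappa-1}d\tau=(u+y)\,\Gamma_\kappa(f/u).\tag{12}$$

Round $Z$ down to a grid $y=a_1<\dots<a_J<A$. Let $x_j$ be the probability of obtaining $a_j$, and let $v_j=u+a_j$. Equation (11) with $a=a_i$ gives $Y_i\le u+y$ for $i\le J$. Moreover $Y_{J+1}\le Y_J$, because $uL_J\le v_J$.

As the grid is refined, $\sum_jx_jv_j$ tends to $u+\mathbb E[Z]$. By (12), the ratio (10) eventually exceeds any given constant below $\Gamma_\kappa(f/u)$. By continuity, this remains true after a small perturbation that makes the $x_j$ and $v_j$ rational. $\square$

## C Instances with extremal price of spite

We prove Part 3 of Theorem 4.1. The demands are not normalized here, which does not affect the price of spite.

Let $S$ be large, and consider a two-layer network with $\theta\in\{0,\infty\}$. It has a road $c=(s,d)$ of length $L\ge1$, a ramp $(s,s')$, a road $a=(s',d)$ of length $1$, and a separate road $a'$ of length $1$. The main commodity travels from $s$ to $d$ and has demand $1$. Two further commodities, each of demand $S^{-1/2}$, travel only along $a$ and only along $a'$, respectively. We take $\mathcal Q=\mathcal Q_1$ and

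$$\sigma_a=\sigma_{a'}=S,\qquad\sigma_c=\frac{uL}{1-2u/S},$$

so that (A3) holds. Let $\mu=u\frac{1-f/S}{1-2u/S}$. This number tends to $u$, so $\mu<f$ for large $S$. We consider two variants, in which $w_c$ is the cost of the evasion arc of $c$.

- For the general bound, take $L=1$ and raise this cost to $w_c=b+f-\mu$.
- For two-layer games, take $L=\frac{b+f}{b+\mu}$ and keep $w_c=bL$.

Both variants satisfy (A1)–(A3), and in both

$$w_c+\sigma_c(1-f/S)=b+f.\tag{13}$$

Under the strategy $q_a=f/S$, $q_c=1-f/S$, paying on $a$ is a best response of the main commodity. Hence $\mathrm{OPT}_\alpha\ge f$.

We claim that, for large $S$, every Nash strategy $\mathbf q^*$ satisfies $q_a^*\ge f/S$ and $q^*_{a'}\ge f/S$. Suppose that one of the two roads receives less. As $2f/S<1$, some probability lies on other arcs, or on $a$ or $a'$ in excess of $f/S$. Move a small amount $\epsilon$ of it to the deficient road. Its removal lowers the users' minimal total loss by at most $\sigma_c\epsilon$, while the small commodity on that road loses an additional $S^{1/2}\epsilon$. Since $\sigma_c$ stays bounded, this contradicts the fact that $\mathbf q^*$ maximizes this loss.

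Thus $q^*_c\le1-2f/S$. By (13), the main commodity evades on $c$ in every best response to $\mathbf q^*$, and so

$$PoS\ge\frac f{\alpha\sigma_c+2fS^{-1/2}}.$$

As $S\to\infty$, the right-hand side tends to $\frac f{\alpha u}$ in the first variant and to $\frac f{\alpha u}\cdot\frac{b+u}{b+f}$ in the second. $\square$
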